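# Uniqueness of the Nash Equilibrium in Spectrum Oligopoly with Continuous Channel States: Matroids and Large Markets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study price competition among $l$ statistically identical primaries. Each privately observes its channel state at every location, and then selects a feasible set of locations and a price at each. Every location has $m<l$ secondaries. With finitely many states this game can have asymmetric Nash equilibria (NEs) in which the primaries divide the region, and earlier work studies symmetric NEs on special conflict graphs. We take the state to be continuous and ask when there is exactly one NE among *all* strategy profiles. We assume that the available states have a bounded joint density, that the channel is unavailable everywhere with positive probability, and that the penalty function is smooth and single crossing.

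For every $l$, $m$ and such penalty function, the NE is unique for all these distributions if and only if the feasible sets form a matroid. On a matroid, arbitrarily small noise therefore destroys market division. On every conflict graph of bounded degree, the NE is also unique once $l$ is large enough, provided that the conditional distribution of each state has a density bounded above and below and a uniformly positive chance of unavailability. The required number of primaries does not depend on the size of the graph. In both cases the NE is symmetric and pure.

## I. Introduction

### A. Motivation

Ghosh and Sarkar [1] model a secondary spectrum market in which license holders (primaries) sell access to unlicensed users (secondaries) at several locations. A primary knows the quality of its own channel but not that of its competitors. Interference restricts the set of locations at which it can sell.

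At a single location the model has exactly one NE [2]. With two interfering locations this already fails. Two primaries can take one location each and charge the monopoly price, or they can compete at both [1, Sec. III-B]. The model thus does not say whether the market is competitive. The analysis in [1] sets the asymmetric NEs aside as hard to implement. It finds symmetric NEs on mean valid graphs when the state is the same everywhere, and on node symmetric graphs when the channel is simply available or not. It leaves open the case of several qualities that vary across locations.

The finite state space approximates a continuous transmission rate [2]. We return to the continuous rate, let it vary across locations, and ask whether the game itself then singles out one outcome.

### B. Our Contributions

All our theorems concern identical primaries and a finite region. They assume a smooth single crossing penalty function (Assumption 1) and a *regular* state distribution, meaning bounded densities and a positive chance that the channel is unavailable everywhere (Definition 1). States may be correlated across locations.

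*Scenario 1: any number of primaries* (Section IV). If the feasible sets form a matroid, there is exactly one NE (Theorem 1). Otherwise some regular distribution admits an asymmetric NE as well as a symmetric one (Theorem 2). For conflict graphs, the matroid case is the disjoint union of cliques. On every other graph, if $l\le 2m$, some regular distribution supports an NE with profits arbitrarily close to monopoly profits. What sustains market division is the possibility of trading one location for two, which spatial reuse creates.

*Scenario 2: many primaries* (Section V). Suppose also that the distribution is *diffuse*, meaning that its conditional distributions satisfy uniform upper and lower bounds. Then there is exactly one NE on every conflict graph of maximum degree at most $\Delta$ once $l\ge l_0$ (Theorem 3). The threshold depends on $m$, $\Delta$, the penalty function and those bounds. It does not depend on the number of locations, and the graph needs no symmetry.

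### C. Related Literature

Kasbekar and Sarkar [3] studied the game with one available state on mean valid graphs. For several locations, the uniqueness results of [1], [3] concern symmetric strategy profiles, or those of a prescribed form, on special graphs.

Each location is a pay-as-bid auction with unobserved entry. Uniqueness for a single auction with one-dimensional types is known from Maskin and Riley [4], Lebrun [5], and Chawla and Hartline [6]. Here types are multidimensional, and identical primaries may enter a location with different state distributions. Lemma 2 adapts Kirkegaard's method [7] of comparing the ratio of two bidders' payoffs with the ratio of their distributions. Work on competing auctions [8]–[10] studies symmetric participation rules. In a different model, with one object and costly participation, Cao et al. [11] find a unique symmetric equilibrium but also asymmetric ones.

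Matroids are known to delimit good equilibrium behavior in congestion games [12], [13], where counterexamples likewise rest on exchanging one resource for two. Lemma 7 uses the cavity recursion of Gamarnik, Goldberg and Weber [14], who prove correlation decay for independent weights that are spread over many scales. Here competition creates that spread. Our existence proof follows the approach of approximating the game and excluding ties in the limit [15], [16].

## II. System Model

There are $l$ primaries, a finite set $V$ of locations, and $m$ secondaries at each location, where $1\le m<l$.

### A. Channel State

Each primary privately observes a state vector $\theta\in[0,1]^V$. State $0$ means that the channel is unavailable, and a higher state means a higher rate. The vectors of different primaries are independent and have the same distribution $q$.

**Definition 1.** The distribution $q$ is *regular* if:

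1. $q_0:=\Pr(\theta=0)>0$;
2. for each nonempty $A\subseteq V$, the part of $q$ on which exactly the locations in $A$ are available has a bounded density on $(0,1]^A$.

For $\kappa>0$, a regular $q$ is *$\kappa$-diffuse* if, conditionally on the other coordinates, each $\theta_a$ equals $0$ with probability at least $\kappa$ and has a density between $\kappa$ and $1/\kappa$ on $(0,1]$.

### B. Penalty Functions

As in [1], secondaries rank offers by a penalty $g_t(\cdot)$ that depends on the price and the state $t$. They reject penalties above $v$. Let $f_t=g_t^{-1}$, and let $c$ be the cost of a sale. The *margin* at state $t$ and penalty $x$ is $R(t,x)=f_t(x)-c$. Subscripts of $R$ denote partial derivatives.

**Assumption 1.** $R$ is $C^2$ on $[0,1]\times[\underline x,v]$, with $R_t>0$, $R_x>0$ and $R(0,v)=R(1,\underline x)=0$. Wherever $R>0$, the ratio $R_t/R$ is strictly decreasing in $x$.

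The boundary conditions say that state $0$ breaks even at $v$ and that penalties below $\underline x$ lose money at every state. The last condition, single crossing, is the differential form of [1, Assumption 1]. It holds, for example, if $g_t(\cdot)=h_1(\cdot)-h_2(t)$ with $h_1$ convex.

Fix $L\ge1$ with $1/L\le R_t\le L$, so that $R(t,x)\le Lt$. For $r\ge0$, put $k(t,r)=R_t(t,x)$, where $R(t,x)=\min\{r,R(t,v)\}$. Then $k$ is continuous, Lipschitz in $r$, and constant in $r$ for $r\ge L$. Also $k(t,r)/r$ is strictly decreasing in $r>0$. Hence
$$\Lambda(t,u,p):=p\,k(t,u/p)\qquad(u\ge0,\ p>0)$$
is Lipschitz in $(u,p)$ and strictly increasing in $p$.

### C. Conflict Graph and Feasible Sets

The feasible sets form a family $\mathcal I\subseteq2^V$ that contains the singletons and is closed under subsets. The main example is the family of independent sets of a conflict graph.

The family is a *matroid* if, whenever $I,J\in\mathcal I$ and $|I|<|J|$, some element of $J\setminus I$ can be feasibly added to $I$. Examples are selecting one location from each of several clusters, or at most a given number of locations. The independent sets of a graph form a matroid exactly when it has no induced path on three nodes, that is, when it is a disjoint union of cliques.

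### D. Strategy, Payoff and Solution Concept

Given $\theta$, a primary selects a feasible set of available locations and a penalty in $[\underline x,v]$ at each. It may randomize. At each location the $m$ lowest offers are sold, or all offers if there are fewer, and ties are broken uniformly. The payoff is the sum of the margins on sales.

An NE is a profile of measurable strategies in which no primary can raise its expected payoff by deviating. We identify strategies that agree for almost every $\theta$. An NE is *symmetric* if all primaries use the same strategy.

## III. Initial Results and a Separation Result

In Lemmas 1, 2 and 4 the primaries may have different regular distributions. We need this for Theorem 2.

### A. A Separation Result

**Definition 2.** A *payoff profile* is a family $u=(u_a)_{a\in V}$ of Lipschitz functions on $[0,1]$, with $u_a(0)=0$ and slopes between a positive constant and $L$. Let $I_u(\theta)$ be the feasible set of available locations that maximizes $\sum_{a\in I}u_a(\theta_a)$. Put
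$$F^u_a(t)=1-\Pr\big(a\in I_u(\theta),\ \theta_a>t\big),\qquad \tau_a(y)=\max\{t\in[0,1]:u_a(t)\le y\}.$$

By regularity, $I_u(\theta)$ is almost surely unique, and $F^u_a$ is Lipschitz with $q_0\le F_a^u\le F_a^u(1)=1$. The function $\tau_a$ is Lipschitz on $[0,\infty)$, and $u_a(t)>y$ if and only if $t>\tau_a(y)$. When comparing profiles $u$ and $\tilde u$, we write $F,\tau$ and $\tilde F,\tilde\tau$.

Fix a strategy profile and a location $a$, and drop the index $a$. We use the following notation.

- $H_i(x)$ is the probability that primary $i$ does not quote below $x$. Similarly, $H_i(x+)$ is the probability that it does not quote $x$ or less.
- $P_i(x)$ is the probability that $i$ sells if it quotes $x$.
- $\bar P_i(x)$ is the probability that fewer than $m$ of its rivals quote below $x$.

For $i\ne j$,
$$\bar P_i=Q_0+Q_1H_j,\qquad \bar P_j=Q_0+Q_1H_i. \tag{1}$$
Here $Q_0(x)$ and $Q_1(x)$ are the probabilities that at most $m-2$, respectively exactly $m-1$, of the other $l-2$ primaries quote below $x$.

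The function $\bar P_i$ is nonincreasing and left continuous, and $P_i(x)\le\bar P_i(x)\le P_i(x')$ for $x'<x$. Hence
$$u_i(t):=\max_x R(t,x)\bar P_i(x)=\sup_xR(t,x)P_i(x).$$
Let $X_i(t)$ be the set of maximizers. Let $p_0>0$ be the probability that all rivals of $i$ are unavailable at $a$. Then $P_i\ge p_0$, so $u_i$ has slopes in $[p_0/L,L]$. Also $u_i(0)=0$. Thus $(u_{i,a})_{a\in V}$ is a payoff profile. We write $I_i$ and $F_{i,a}$ for the objects that Definition 2 associates with it.

**Lemma 1.**

(a) If $0<s<t$, $x\in X_i(s)$ and $x'\in X_i(t)$, then $x'\le x$.

(b) If $u_i$ is differentiable at $t\in(0,1)$, then $X_i(t)$ is a single point $x_i(t)$, and $u_i'(t)/u_i(t)=(R_t/R)(t,x_i(t))$.

(c) The strategy profile is an NE if and only if, almost surely, each primary $i$ selects $I_i(\theta)$, quotes $x_{i,a}(\theta_a)$ at each selected $a$, and has $P_{i,a}=\bar P_{i,a}$ at that quote.

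*Proof.* For (a), multiplying the two optimality inequalities gives $R(t,x')/R(s,x')\ge R(t,x)/R(s,x)$. This ratio is strictly decreasing in the penalty by Assumption 1.

For (b), if $x\in X_i(t)$, then $R(\cdot,x)\bar P_i(x)$ touches $u_i$ from below at $t$. This gives the formula, and the formula determines $x$.

For (c), the supremum of the payoff at $\theta$ is $\max_I\sum_{a\in I}u_{i,a}(\theta_a)$. For almost every $\theta$, the listed conditions say exactly that it is attained. ∎

Thus every NE is pure and is determined by its payoff profiles. Two further facts hold in an NE. By (a),
$$H_i(x+)\le F_i(t)\le H_i(x)\qquad\text{for }t>0,\ x\in X_i(t). \tag{2}$$
Also, *no penalty is an atom of the quotes of all $l$ primaries at a location*. Such a penalty would have $P_i<\bar P_i$, because $l>m$.

### B. Comparing Two Primaries

A difference between two primaries' payoffs at one state must come from a difference in their entry at higher states.

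**Lemma 2.** In an NE, at every location and for all $i,j$ and $t>0$,
$$\frac{u_i(t)}{u_j(t)}\le\max_{t\le s\le1}\frac{F_j(s)}{F_i(s)}.$$

*Proof.* Let $x\in X_i(1)$. Then $H_i(x)=1$ by (2), so $\bar P_j(x)\ge\bar P_i(x)$ by (1). Thus $u_j(1)\ge u_i(1)$, and equality follows by exchanging $i$ and $j$.

Let $M\ge1$ be the right side, and suppose that $u_i(t)/u_j(t)>M$. The ratio is absolutely continuous on $[t,1]$ and ends at $1$. So there is $s\in(t,1)$ at which both functions are differentiable and the ratio exceeds $M$ and has a negative derivative. Lemma 1(b) gives $x:=x_i(s)>x_j(s)$. By (2), $H_j(x)\le F_j(s)$ and $H_i(x)\ge F_i(s)$. Since $u_j(s)\ge R(s,x)\bar P_j(x)$,
$$\frac{u_i(s)}{u_j(s)}\le\frac{Q_0(x)+Q_1(x)F_j(s)}{Q_0(x)+Q_1(x)F_i(s)}\le M,$$
a contradiction. ∎

### C. Symmetric NEs and Existence

Let
$$\Omega(z)=\sum_{n=0}^{m-1}\binom{l-1}{n}(1-z)^nz^{l-1-n},$$
which is strictly increasing on $[0,1]$.

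**Lemma 3.** In a symmetric NE with payoff profile $u$, the optimal margin at location $a$ and state $t>0$ is $u_a(t)/\Omega(F^u_a(t))$. Each $u_a$ is $C^1$ on $[0,1]$, and
$$u_a'(t)=\Lambda\big(t,u_a(t),\Omega(F^u_a(t))\big). \tag{3}$$

*Proof.* Any atom of the quotes would be common to all primaries, so there is none. By (2), $\bar P(x)=\Omega(F_a^u(t))$ for $x\in X(t)$. This gives the margin. Lemma 1(b) then gives (3) almost everywhere, and hence everywhere, since the right side is continuous. ∎

We prove the next lemma in the Appendix.

**Lemma 4.** There is an NE in which primaries with the same distribution use the same strategy.

## IV. Any Number of Primaries

### A. Uniqueness on Matroids

**Theorem 1.** Let Assumption 1 hold, let $\mathcal I$ be a matroid, and let $q$ be regular. For all $l>m\ge1$ the game has exactly one NE. It is symmetric and pure, and its payoff profile solves (3).

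**Example 1.** Take two interfering locations, $l=2$ and $m=1$. If $\theta_1=\theta_2$ always, it is an NE for each primary to take its own location and quote $v$, as in [1]. Under any regular distribution, however close to this one, the only NE is symmetric. So the divided market is not a limit of NEs of such perturbed games.

We use the greedy characterization of optimal sets in a matroid [17, Ch. 40]. Almost surely, an available $a$ belongs to $I_u(\theta)$ if and only if it is not in the span of $\{b:u_b(\theta_b)>u_a(\theta_a)\}$. Moreover, $|I_u(\theta)|$ does not depend on $u$.

Thus entry at one payoff level depends only on which locations lie above that level. The next lemma makes this quantitative. In this subsection, $C$ denotes finite constants that may depend on the game and on the profiles.

**Lemma 5.** For payoff profiles $u,\tilde u$ on a matroid, let $D(y)=\max_b|u_b-\tilde u_b|(\tau_b(y))$. For $s<t$,
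$$\big|(F_a-\tilde F_a)(t)-(F_a-\tilde F_a)(s)\big|\le C\int_{u_a(s)}^{u_a(t)}D(y)\,dy.$$

*Proof.* We first show that $|\tau_b(y)-\tilde\tau_b(y)|\le CD(y)$. Put $t'=\tau_b(y)$, and note that $t'=\tilde\tau_b(\tilde u_b(t'))$. If $t'<1$, then $\tilde\tau_b(y)=\tilde\tau_b(u_b(t'))$. If $t'=1$, then $\tilde\tau_b(u_b(1))\le\tilde\tau_b(y)\le1$. In both cases the bound follows because $\tilde\tau_b$ is Lipschitz.

If $a$ belongs to exactly one of $I_u(\theta)$ and $I_{\tilde u}(\theta)$, then some $b\neq a$ outweighs $a$ under exactly one of the profiles. So $\theta_b$ is positive and lies between $\tau_b(u_a(\theta_a))$ and $\tilde\tau_b(\tilde u_a(\theta_a))$. This interval has length at most $CD(u_a(\theta_a))$. The pair $(\theta_a,\theta_b)$ has a bounded density on $(0,1]^2$. Sum over $b$, integrate over $\theta_a\in(s,t]$, and substitute $y=u_a(\theta_a)$. ∎

#### 1) Proof of Theorem 1: every NE is symmetric

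Let $u,\tilde u$ be the payoff profiles of two primaries in one NE. Since $F_a(1)=\tilde F_a(1)=1$, Lemmas 2 and 5 give
$$|u_a-\tilde u_a|(t)\le\frac L{q_0}\max_{s\ge t}|F_a-\tilde F_a|(s)\le C\int_{u_a(t)}^{u_a(1)}D.$$
Taking $t=\tau_a(y)$ yields $D(y)\le C\int_y^LD$ on $[0,L]$. By Gronwall's inequality, $D=0$. Hence $u=\tilde u$, and the two strategies agree by Lemma 1(c).

#### 2) Proof of Theorem 1: there is only one symmetric NE

Let $u,\tilde u$ now be the payoff profiles of two symmetric NEs. We show that $\hat u=\max\{u,\tilde u\}$ also solves (3), and then that $\hat u=\tilde u$. Put
$$S_a=\{t:u_a(t)>\tilde u_a(t)\},\qquad S=S(\theta)=\{a:\theta_a\in S_a\}.$$

Consider a component of $S_a$, with endpoints $s<t$. At $s$ we have $u_a=\tilde u_a$ and $u_a'\ge\tilde u_a'$. At $t$, either $t=1$, or $u_a=\tilde u_a$ and $u_a'\le\tilde u_a'$. The right side of (3) is strictly increasing in $F_a$. Therefore
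$$F_a(s)\ge\tilde F_a(s),\qquad F_a(t)\le\tilde F_a(t). \tag{4}$$
Summing the increments over all components and locations gives
$$\mathbb E|I_u\cap S|\le\mathbb E|I_{\tilde u}\cap S|.$$

The profile $\hat u$ agrees with $u$ on $S$, agrees with $\tilde u$ off $S$, and dominates both. By the greedy characterization, almost surely
$$I_{\hat u}\cap S\subseteq I_u\cap S,\qquad I_{\hat u}\setminus S\subseteq I_{\tilde u}\setminus S. \tag{5}$$
Since $|I_{\hat u}|=|I_{\tilde u}|$, it follows that
$$|I_u\cap S|\ge|I_{\hat u}\cap S|\ge|I_{\tilde u}\cap S|.$$
This is the reverse of the inequality for the expectations. So equality holds in (4) for every component, and in (5) almost surely.

Write $\hat F=F^{\hat u}$. Equality in (5) says that $d\hat F_a$ equals $dF_a$ on $S_a$ and $d\tilde F_a$ off $S_a$. Integrate downward from $t=1$ and use equality in (4). We obtain $\hat F_a=F_a$ on $S_a$ and $\hat F_a=\tilde F_a$ off $S_a$. Thus $\hat u$ solves (3) almost everywhere. Since $0\notin S_a$, also $\hat F_a(0)=\tilde F_a(0)$ for every $a$.

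Define $D$ for the pair $\hat u,\tilde u$. Gronwall's inequality for (3), followed by Lemma 5 with $s=0$, gives
$$|\hat u_a-\tilde u_a|(t)\le C\max_{s\le t}|\hat F_a-\tilde F_a|(s)\le C\int_0^{\hat u_a(t)}D.$$
Hence $D(y)\le C\int_0^yD$, so $D=0$ and $u\le\tilde u$. Exchanging the two profiles gives $u=\tilde u$. Lemma 4 supplies existence. ∎

### B. Multiple NEs Outside Matroids

**Theorem 2.** Let Assumption 1 hold, let $l>m\ge1$, and suppose that $\mathcal I$ is not a matroid. Then, for some regular $q$, the game has an asymmetric NE as well as a symmetric one.

Suppose further that $\mathcal I$ comes from a conflict graph and $l\le2m$. For every $\delta>0$, we can choose $q$ and the asymmetric NE so that every primary earns at least $1-\delta$ times the expected payoff it would earn without competitors.

#### 1) Proof of Theorem 2

The matroid axiom need only be checked for pairs with $|I\setminus J|=1$ and $|J\setminus I|=2$ [17, Ch. 39]. Hence there are a set $A$ and distinct $a,b_1,b_2\notin A$ such that $A\cup\{a\}$ and $A\cup\{b_1,b_2\}$ are feasible, while $A\cup\{a,b_1\}$ and $A\cup\{a,b_2\}$ are not. For a conflict graph, take $A=\emptyset$ and an induced path with center $a$.

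Fix $\epsilon\in(0,1/(m+2))$ and $t_1>0$ with
$$4Lt_1<\epsilon^{l-1}R(1/2,v). \tag{6}$$
Group 1 consists of $m$ primaries, and group 2 of the other $l-m$.

*Step 1: a single location game.* Let the channel be available with probability $\epsilon$ in group 1 and $1-\epsilon$ in group 2. Let an available state be uniform on $(0,t_1]$. Lemma 4 gives an NE, with payoff functions $w_1,w_2$ for the two groups. Here $F_1>F_2$ on $[0,t_1)$, and both equal $1$ beyond. So $w_1\le w_2$ by Lemma 2.

We claim that $w_1<w_2$ almost everywhere on $(0,t_1)$. Suppose instead that they agree on a set of positive measure. For almost every $t$ in this set, their derivatives agree too. Both groups then quote the same $x(t)$, and $\bar P_1=\bar P_2$ at that quote.

If $x(t)$ were an atom for neither group, (2) would give $H_g(x(t))=F_g(t)\in(0,1)$ for $g=1,2$. Then $Q_1>0$ and $H_1\ne H_2$ at $x(t)$, contradicting (1). So $x(t)$ ranges over a countable set and is constant on a set of positive measure. That constant is an atom for all primaries, which is impossible. This proves the claim.

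We may therefore choose $\gamma>0$ and a Borel set $Y\subset(0,t_1]$ of measure $t_1/2$ on which $w_2-w_1\ge\gamma$.

*Step 2: the distribution.* Define $q$ by three cases.

1. With probability $\epsilon$, no location is available.
2. With probability $\epsilon$, only $b_1,b_2$ are available, with independent uniform states on $(0,t_1]$.
3. With probability $1-2\epsilon$, the available set is $A\cup\{a,b_1,b_2\}$.

In case 3, draw the states on $A$ independently and uniformly from $[1/2,1]$. Independently, draw $(\theta_{b_1},\theta_{b_2})$ uniformly from the pairs in $(0,t_1]^2$ with exactly one coordinate in $Y$. Each coordinate is then uniform. Put $U_g=w_g(\theta_{b_1})+w_g(\theta_{b_2})$, so that $U_2-U_1\ge\gamma$. Finally, draw $\theta_a$ so that $R(\theta_a,v)$ is uniform on $(U_2-\epsilon\gamma,U_2)$. This is possible because $U_2\le2Lt_1<R(1,v)$.

The distribution $q$ is regular, and in case 3
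$$U_1<R(\theta_a,v)<U_2. \tag{7}$$

*Step 3: the NE.* In case 2, everyone selects $\{b_1,b_2\}$. In case 3, group 1 selects $A\cup\{a\}$ and group 2 selects $A\cup\{b_1,b_2\}$.

Entry at each of $b_1,b_2$ is then distributed as in Step 1, and we use the quotes of that NE. On $A$ we use symmetric single location NEs. At $a$, group 1 quotes $v$ and sells with certainty, since it has $m$ members. All these quotes are optimal.

Each location of $A$ yields at least $\epsilon^{l-1}R(1/2,v)$, while $a,b_1,b_2$ together yield at most $4Lt_1$. By (6), an optimal set in case 3 contains $A$. It is therefore $A\cup\{a\}$ or $A\cup\{b_1,b_2\}$. By (7), each group strictly prefers the set assigned to it. So this is an asymmetric NE, and Lemma 4 gives a symmetric one.

*Step 4: profits.* Let $A=\emptyset$ and $l\le2m$. A member of group 2 who quotes $v$ at $b_1$ or $b_2$ sells whenever group 1 is absent there. Hence $w_2(t)\ge(1-m\epsilon)R(t,v)$. In case 3 every primary earns at least $U_2-\epsilon\gamma\ge(1-\epsilon)U_2$. Without competitors it would earn $R(\theta_{b_1},v)+R(\theta_{b_2},v)$ in cases 2 and 3. The ratio of expected payoffs is therefore at least $(1-2\epsilon)(1-m\epsilon)$, which exceeds $1-\delta$ for small $\epsilon$. ∎

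## V. Many Primaries on a General Conflict Graph

### A. Uniqueness

**Theorem 3.** Let Assumption 1 hold, and fix $m\ge1$, $\Delta\ge1$ and $\kappa>0$. There is $l_0=l_0(m,\Delta,\kappa,R)$ with the following property. For every $l\ge l_0$, every finite conflict graph of maximum degree at most $\Delta$, and every $\kappa$-diffuse $q$, the game has exactly one NE. It is symmetric and pure, and its payoff profile solves (3).

**Remark 1.** Suppose also that the automorphisms of the graph that preserve $q$ act transitively on the nodes. Uniqueness forces all $u_a$ to equal one function $u$. Each primary then selects the independent set that maximizes $\sum_{a\in I} u(\theta_a)$. This is the counterpart, for continuous states, of the maximum independent set strategy of [1].

We first show that margins are $O(1/l)$, so that payoffs grow exponentially with the state. We then show that maximum weight independent sets are stable under such weights. Finally, we use this stability to compare two primaries, and then two NEs.

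In this section, the constants $C,C_1,C_2$ depend only on $m,\Delta,\kappa$ and $R$. An available node is selected whenever all its neighbors are unavailable. So, with $\rho=\kappa^{\Delta+1}$, every NE satisfies
$$F_{i,a}\ge\kappa,\qquad\rho\le F_{i,a}'\le1/\kappa\quad\text{a.e.} \tag{8}$$

### B. Margins

Let $y_0=\kappa^l/l$.

**Lemma 6.** There is $C_1$ such that, in every NE and at every location:

(a) $R(t,x)\le C_1/l$ for $x\in X_i(t)$;

(b) $\tau_i'(y)\le C_1/(l(y+y_0))$ for almost every $y\ge0$;

(c) if the NE is symmetric, then $R(t,x)\ge\min\{t,1/l\}/C_1$ for $x\in X_i(t)$.

*Proof.* Let $\Pi_i(t)$ be the probability that fewer than $m$ rivals of $i$ enter with a state above $t$. It equals $\prod_{j\ne i}F_j(t)$ times the sum of the elementary symmetric polynomials of degree less than $m$ in the rivals' odds $(1-F_j)/F_j$. By (8), these odds lie in $[\rho(1-t),(1-t)/\kappa^2]$. Hence $\Pi_i$ is within a factor $C$ of
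$$\Pi(t)=(1+l(1-t))^{m-1}\prod_{j=1}^lF_j(t).$$
For $0\le h\le t$, (8) also gives
$$e^{\rho lh}(1+lh)^{1-m}\le\frac{\Pi(t)}{\Pi(t-h)}\le e^{lh/\kappa^2}. \tag{9}$$

Take $h=\min\{t,1/l\}$, and let $x$ solve $R(t-h,x)=0$. Only rivals with states above $t-h$ quote below $x$, and $R(t,x)\ge h/L$. By (9),
$$u_i(t)\ge\frac hL\,\Pi_i(t-h)\ge\min\{t,1/l\}\,\Pi(t)/C. \tag{10}$$
In a symmetric NE the margin is $u_i/\Pi_i$, by Lemma 3. This proves (c).

Let $\mu$ be the supremum of $R(t,x)$ over all $i$, $t$ and $x\in X_i(t)$. By (8) and Lemma 1(c), for almost every $t$, every primary $j$ has $P_j=\bar P_j$ at $x_j(t)$. Fix such a $t$, and choose $j$ with the largest quote $x=x_j(t)$.

Since $P_j(x)=\bar P_j(x)$, this number is also the probability that fewer than $m$ rivals quote $x$ or less. Every rival that enters with a state above $t$ quotes $x$ or less. Thus $u_j(t)\le\mu\Pi_j(t)$. Lemma 2 gives $u_i\le u_j/\kappa$. By continuity,
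$$u_i(t)\le C\mu\,\Pi(t)\qquad\text{for all }i,t. \tag{11}$$

Now choose $i$, $t$ and $x\in X_i(t)$ with $R(t,x)\ge\mu/2$, and put $h=\mu/(4L)\le t/2$. Then $R(t-h,x)\ge R(t,x)/2$, so $u_i(t-h)\ge u_i(t)/2$. If $h\ge1/l$, then (9)–(11) give $e^{\rho lh}\le C(1+lh)^m$. So $lh\le C$ in every case, which proves (a).

Finally, $u_i'\ge u_i/(L\mu)$ by Lemma 1(b), and $u_i'\ge\kappa^{l-1}/L\ge ly_0/L$. Thus $u_i'\ge l(u_i+y_0)/C$. Since $\tau_i$ inverts $u_i$ and is constant above $u_i(1)$, this proves (b). ∎

### C. Stability of Independent Set Selection

Let $K\ge\max\{1,4C_1\Delta/\kappa\}$ be a parameter, to be fixed later, and assume $l\ge2K$. Put
$$\sigma=K/l,\qquad\omega(y)=(y+y_0)^{-\sigma}.$$
Let $u,\tilde u$ be payoff profiles of primaries in the same NE or in different NEs. Define their distance by
$$d=\max_a\sup_{y\ge0}\frac{|\tau_a(y)-\tilde\tau_a(y)|}{\omega(y)}.$$
It is finite because $\tau_a=\tilde\tau_a=1$ on $[L,\infty)$.

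**Lemma 7.** For all $a$ and $t$,
$$|F_a(t)-\tilde F_a(t)|\le\frac{Cd}K\,\omega\big(\min\{u_a(t),\tilde u_a(t)\}\big).$$

*Proof.* Let $M(A)$ be the maximum weight of an independent subset of $A$ under the weights $u_b(\theta_b)$. Let $N[b]$ consist of $b$ and its neighbors. For $b\in A$, put
$$T(b,A)=M(A\setminus\{b\})-M(A\setminus N[b]),$$
$$Z(b,A)=M(A)-M(A\setminus\{b\})=\big(u_b(\theta_b)-T(b,A)\big)^+.$$
The threshold $T(b,A)$ does not depend on $\theta_b$. Deleting the neighbors of $b$ one at a time writes it as a sum of at most $\Delta$ terms $Z_n=Z(b_n,A_n)$. The pairs $(b_n,A_n)$ do not depend on the weights. Define $\tilde T,\tilde Z$ in the same way from $\tilde u$.

Let $\phi(y)$ be the maximum over $(b,A)$ of the probability that exactly one of $Z(b,A)$ and $\tilde Z(b,A)$ exceeds $y$. It vanishes for $y\ge L$, so $\Phi=\sup_y\phi(y)/\omega(y)$ is finite.

Replace the terms of $T$ by those of $\tilde T$ one at a time. Concavity of the logarithm gives
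$$\mathbb E\left|\log\frac{y+y_0+T}{y+y_0+\tilde T}\right|\le\sum_n\mathbb E\left|\log\frac{y+y_0+Z_n}{y+y_0+\tilde Z_n}\right|\le\Delta\int_0^\infty\frac{\phi(s)\,ds}{y+y_0+s}.$$
We have $\phi(s)\le\Phi s^{-\sigma}$. Since $\sigma\le1/2$,
$$\int_0^\infty\frac{s^{-\sigma}\,ds}{y+y_0+s}=\frac{\pi}{\sin\pi\sigma}\,\omega(y)\le\frac2\sigma\,\omega(y).$$
Therefore
$$\frac{C_1}l\,\mathbb E\left|\log\frac{y+y_0+T}{y+y_0+\tilde T}\right|\le\frac{2C_1\Delta}K\,\Phi\,\omega(y). \tag{12}$$

The event $Z(b,A)>y$ is the event $\theta_b>\tau_b(y+T(b,A))$. Condition on the other coordinates, and apply Lemma 6(b) and (12):
$$\kappa\,\phi(y)\le\max_{b,A}\mathbb E\big|\tau_b(y+T)-\tilde\tau_b(y+\tilde T)\big|\le\Big(d+\frac{2C_1\Delta}K\Phi\Big)\omega(y).$$
By the choice of $K$, it follows that $\Phi\le2d/\kappa$.

Now assume without loss of generality that $y:=u_a(t)\le\tilde u_a(t)$. Let $T=T(a,V)$, and write $\vee$ for the maximum. Almost surely, $a$ is selected with a state above $t$ exactly when $\theta_a>t\vee\tau_a(T)$. Hence
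$$\kappa|F_a(t)-\tilde F_a(t)|\le\mathbb E\big|t\vee\tau_a(T)-t\vee\tau_a(\tilde T)\big|+\mathbb E\big|t\vee\tau_a(\tilde T)-t\vee\tilde\tau_a(\tilde T)\big|.$$

The function $s\mapsto t\vee\tau_a(s)$ is constant for $s\le y$. For $s>y$, its slope is at most $2C_1/(l(y+y_0+s))$. By (12), the first expectation is at most $Cd\,\omega(y)/K$.

The second integrand vanishes unless $\tilde T>y$, and is then at most $d\,\omega(\tilde T)$. In that event some term satisfies $\tilde Z_n>y/\Delta$, and $\omega(\tilde T)\le\omega(\tilde Z_n)$. Conditioning on all coordinates but $\theta_{b_n}$ and using Lemma 6(b) shows that $\tilde Z_n$ has density at most $C_1/(\kappa l(s+y_0))$ at $s>0$. So the second expectation is at most
$$d\,\Delta\int_{y/\Delta}^\infty\frac{C_1\,\omega(s)\,ds}{\kappa l(s+y_0)}=\frac{d\,\Delta C_1}{\kappa K}\,\omega(y/\Delta)\le\frac{Cd}K\,\omega(y).\qquad∎$$

### D. Proof of Theorem 3

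We use the following consequence of Lemma 6(b). If $t:=\tilde\tau_a(y)>\tau_a(y)$, then $\tilde u_a(t)\le y<u_a(t)$, and
$$\tilde\tau_a(y)-\tau_a(y)=\tau_a(u_a(t))-\tau_a(y)\le\frac{C_1}l\log\frac{u_a(t)}{\tilde u_a(t)}. \tag{13}$$
Below, "large $l$" may depend on $K$, but the constants $C$ do not.

#### 1) Every NE is symmetric

Let $u,\tilde u$ belong to two primaries in one NE. Lemmas 2 and 7 give
$$|\log(u_a/\tilde u_a)|\le\kappa^{-1}\max_t|F_a(t)-\tilde F_a(t)|\le Cd\,\omega(0).$$
In (13) we have $y<C_1/l\le1$ for large $l$. So
$$\omega(0)/\omega(y)\le(2l/\kappa^l)^{K/l}\le(2/\kappa)^K.$$
Applying (13) in both directions yields $d\le C(2/\kappa)^Kd/l$. For large $l$ this forces $d=0$, so $u=\tilde u$.

#### 2) There is only one symmetric NE

Let $u,\tilde u$ belong to two symmetric NEs. Fix a location and drop its index. Let $p=\Omega(F)$ be the selling probability and $r=u/p$ the margin, and define $\tilde p,\tilde r$ likewise. Put
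$$z=\log\frac u{\tilde u},\qquad\zeta=\log\frac r{\tilde r}=z-\log\frac p{\tilde p}.$$
Lemma 6 and the bound $r,\tilde r\le Lt$ give $|\zeta|\le C$. By (3), $u'(0)=p(0)k(0,0)$, and similarly for $\tilde u$. Thus $z$ and $\zeta$ extend continuously to $t=0$, with $\zeta(0)=0$.

For large $l$, the function $k(t,r)/\sqrt r$ is decreasing on $0<r\le C_1/l$, because $k$ is Lipschitz in $r$ and at least $1/L$. Since $u'/u=k(t,r)/r$, wherever $\zeta>0$ we have
$$z'\le-(1-e^{-\zeta/2})\frac{\tilde u'}{\tilde u}\le-\frac\zeta C\,\frac{\tilde u'}{\tilde u}. \tag{14}$$

Suppose that $z/\omega(\tilde u)$ has a positive maximum at $t\in[0,1]$. We claim that $\zeta(t)\le z(t)/2$. Otherwise $t>0$, and the left derivative of $z/\omega(\tilde u)$ at $t$ is nonnegative. This gives
$$z'\ge-\sigma z\frac{\tilde u'}{\tilde u+y_0}\ge-2\sigma\zeta\frac{\tilde u'}{\tilde u}.$$
Since $\sigma=K/l$, it contradicts (14) for large $l$.

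The function $\Omega(s)/s^{l-1}$ is nonincreasing, so $(\log\Omega)'\le l/\kappa$ on $[\kappa,1]$. At the maximizing point, the claim and Lemma 7 therefore give
$$z\le2\log\frac p{\tilde p}\le\frac{2l}\kappa|F-\tilde F|\le\frac{Cld}K\,\omega(\tilde u).$$
Thus $z\le(Cld/K)\,\omega(\tilde u)$ on all of $[0,1]$. This also holds trivially if the maximum is not positive.

In (13), either $\tilde u(t)=y$ or $t=1$. In the second case $p=\tilde p=1$, so $y<u(1)\le C\tilde u(1)$. In both cases $\omega(\tilde u(t))\le C\omega(y)$. Applying (13) at every location and in both directions gives
$$d\le C_2\,d/K.$$

Fix an admissible $K>C_2$. Then choose $l_0$ to meet the finitely many requirements on $l$ above, none of which involves $|V|$. We obtain $d=0$, so the two NEs coincide. Lemma 4 supplies existence. ∎

## VI. Conclusions and Future Work

For identical primaries with regular continuous states and smooth single crossing penalties, symmetry of the NE often need not be assumed. Matroids are exactly the feasibility constraints under which the NE is unique for every such distribution. With diffuse states and enough primaries, it is unique on every conflict graph of bounded degree.

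The threshold $l_0$ given by our proof is very large, and $m$ is held fixed as $l$ grows. The distribution in Theorem 2 is regular but not diffuse, so it gives no lower bound on $l_0$. Finding the true threshold remains open, as does extending these results to non-identical primaries.

## Appendix: Proof of Lemma 4

Restrict penalties to finite grids that contain $v$ and whose mesh tends to zero. On each grid, a primary's strategies form a convex set that is compact in the weak* topology of bounded measurable functions. Expected payoffs are polynomials in finitely many integrals of the strategies. They are therefore continuous, and they are affine in one's own strategy. Apply the Kakutani–Fan–Glicksberg fixed point theorem [18] with one strategy for each distinct distribution. This gives an NE of the $N$th grid game in which primaries with the same distribution play alike.

Let $P^N_{i,a}$ be its selling probabilities, and let $u^N_{i,a}(t)$ be the maximum of $R(t,x)P^N_{i,a}(x)$ over the grid. As in Section III-A, these are payoff profiles with slope bounds independent of $N$. The maximizing quotes $x^N_{i,a}(t)$ are nonincreasing in $t>0$ and almost everywhere unique.

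By the theorems of Arzelà–Ascoli and Helly, along a subsequence $u^N\to u^\infty$ uniformly and $x^N\to x^\infty$ pointwise. Consider the limit strategies, in which primary $i$ selects $I_{u_i^\infty}(\theta)$ and quotes $x^\infty_{i,a}(\theta_a)$. That set is almost surely unique, so the actions of the grid games converge to these actions almost surely. Let $P$ and $u$ be defined from the limit strategies as in Section III-A.

Fix a location. If $x$ is not an atom of any limit quote distribution, then $P_i^N\to P_i(x)$ along grid points tending to $x$. Such $x$ approach each maximizer from the left, so $u_i^\infty\ge u_i$. For $t>0$, it follows that
$$P_i^N(x_i^N(t))\longrightarrow p_i^\infty(t):=\frac{u_i^\infty(t)}{R(t,x_i^\infty(t))}\ge P_i(x_i^\infty(t)). \tag{15}$$

The number of sales at the location is the minimum of $m$ and the number of offers. Its expectation therefore converges to its value under the limit strategies. By dominated convergence,
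$$\sum_i\mathbb E\Big[\mathbf 1\{a\in I_{u_i^\infty}(\theta)\}\big(p_i^\infty(\theta_a)-P_i(x_i^\infty(\theta_a))\big)\Big]=0.$$
So equality holds in (15) for almost every offer made. Hence, at almost every $\theta$, primary $i$ earns
$$\max_I\sum_{a\in I}u^\infty_{i,a}(\theta_a)\ge\max_I\sum_{a\in I}u_{i,a}(\theta_a).$$
The right side bounds the payoff of every deviation, so the limit strategies form an NE. ∎
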